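# The Sample Exponents of Blind Regression for Exchangeable Three-Way Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind regression for an $n\times n\times n$ array of which about $n^\gamma$ uniformly random entries are observed. The array is generated by an arbitrary fixed square-integrable Aldous–Hoover function, with latent features on indices and on pairs of indices. To each such function we associate a nonincreasing step function $R(\gamma)$. For $\gamma$ outside an explicit countable set, a polynomial-time algorithm that does not know the function has asymptotic mean squared error at most $R(\gamma)$. No estimator of coordinate degree $n^{c}$, with $c=c(\gamma)>0$, does better than $R(\gamma)$, even if it knows the function. The exponents at which $R$ can first vanish are exactly
$$0,\quad 1,\ \tfrac43,\ \tfrac75,\ \tfrac{10}7,\ \dots,\ \tfrac32,\quad 2,\ \tfrac{22}9,\ \tfrac{32}{13},\ \tfrac{37}{15},\ \tfrac{42}{17},\ \dots,\ \tfrac52 .$$
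The second sequence is governed by the three-colorable triangulations of the sphere. For tensors of any order $\tau$ with features on indices only, the same bounds hold and the possible exponents are $0,1,\frac32,\dots,\frac\tau2$.

**Index Terms.** Blind regression, tensor completion, exchangeable arrays, latent variable model, collaborative filtering, low-degree lower bounds.

## I. Introduction

Let $Z$ be a noisy version of an unknown tensor $A$ of order $\tau$ and side $n$, and suppose that about $n^\gamma$ random entries of $Z$ are observed. In *blind regression*, introduced by Li, Shah, Song and Yu [1], each entry of $A$ is a fixed unknown function of unobserved features. We ask how large $\gamma$ must be, for a given function, before $A$ can be estimated efficiently.

For Lipschitz functions, [1] sketches a flattening argument that applies when $\gamma>\lceil 2\tau/3\rceil$. It suggests that sparser data might be handled by comparing distributions of values, or by using extended neighborhoods. It also justifies its model by exchangeability. From order three on, however, exchangeability allows features attached to *pairs* of indices, such as a user–item affinity in user–item–time data. The tensor model of [1] omits these.

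### A. Our Contributions

We treat every square-integrable exchangeable three-way array, conditioned on its global latent variable, under uniform sampling. No smoothness or rank condition is imposed.

Theorem 1 gives a formula $R(\gamma)$ for the error, valid outside an explicit set of breakpoints. One polynomial-time algorithm has asymptotic error at most $R(\gamma)$ for every latent function. Conversely, for every latent function, $R(\gamma)$ is an asymptotic lower bound for estimators of low coordinate degree. This class contains the low-degree polynomials. Such a bound is evidence of computational hardness, but it does not cover all polynomial-time algorithms.

Corollary 1 determines which exponents occur. They are $0$, $\frac32$, $\frac52$ and the two families
$$\frac{3m+1}{2m+1}\quad(m\ge0),\qquad\qquad \frac{5m+2}{2m+1}\quad(m\ge 0,\ m\ne1,2,3,5).$$
The intermediate values arise because rare configurations of observations leak information about a vanishing fraction of the features, and this is enough to start learning the rest. The four exceptions reflect the absence of three-colorable triangulated spheres with 3, 4, 5 or 7 vertices.

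Theorem 1 also covers the model of [1] in every order. There the possible exponents are $0,1,\frac32,\dots,\frac\tau2$ (Corollary 2).

### B. Related Literature

*Tensor completion.* For low-rank tensors, about $n^{\tau/2}$ observations suffice in polynomial time, and there is evidence of worst-case hardness below this level [3], [4]. Shah and Yu [5] reach $n^{3/2+\delta}$ at order three by collaborative filtering. Yu and Xi [6] use nearly linearly many observations, given side information that contracts the tensor to a matrix. Our algorithm uses such contractions but extracts the side information from the data. Lee and Wang [7] study worst-case rates for latent variable tensors, and Zhang et al. [8] study additive pairwise interactions.

*Collaborative filtering.* The products of sparse matrices that we use are a form of the extended neighborhoods of Borgs et al. [9].

*Instance-dependent exponents.* Feldman, Perkins and Vempala [10] obtain the exponent $r/2$ for planted constraint satisfaction, where $r$ is the lowest order of a nonvanishing correlation. Learning in stages underlies the leap exponents of [11], [12]. Corollary 2 is a nonparametric counterpart of these results. We know of no earlier counterpart of the two families above.

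*Low-degree bounds.* Coordinate degree is studied in [13], [14], and low-degree estimation bounds in [15]. Recent applications include graphons [16] and planted hypergraphs [17].

*Random complexes.* The significance of the density $n^{-1/2}$ for two-dimensional complexes, and the Euler characteristic counts behind it, are known from [18]–[20]. We extend these counts to complexes with attached spheres. Our doubling arguments are related to the bipyramids of [18] and to Gowers's octahedral inequality [21].

### C. Organization of the Paper

Section II gives the model and defines $R$. Section III describes the algorithm. Section IV states the main theorem and derives the classification, and Section V discusses its limits. The theorem is proved in the appendices.

## II. Setup

### A. Our Model

A *node* is an index in one of the $\tau$ modes. An entry $x$ is identified with its $\tau$ nodes, and a *pair* consists of two nodes of different modes. The *type* of a node or pair is its mode or pair of modes. For a set $S$ of entries, $V(S)$ is its set of nodes and $Z_S$ its vector of values.

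All variables $\xi$ below are independent and uniform on $[0,1]$. The function $f$ is square-integrable and does not depend on $n$.

- **Model E** (exchangeable, $\tau=3$). For $x=(u,v,w)$,
$$Z(x)=f(\xi_u,\xi_v,\xi_w,\xi_{uv},\xi_{uw},\xi_{vw},\xi_x).$$
- **Model L** (latent variable, $\tau\ge2$). For $x=(v_1,\dots,v_\tau)$,
$$Z(x)=f(\xi_{v_1},\dots,\xi_{v_\tau},\xi_x).$$

By the Aldous–Hoover theorem [2, Ch. 7], every infinite separately exchangeable square-integrable three-way array follows Model E conditionally on a global variable. Model L contains the tensor model of [1] with equal side lengths.

The signal $A(x)$ is the integral of $Z(x)$ over $\xi_x$. Each entry of $[n]^\tau$ belongs to the observed set $\Omega$ with probability $p=n^{\gamma-\tau}$, independently of everything else. Here $\gamma\in(0,\tau)$ is fixed.

All inner products and Euclidean norms are averages over indices. A matrix acts by $(Wg)(i)=\operatorname{avg}_jW(i,j)g(j)$, and operator, nuclear and Hilbert–Schmidt norms refer to this action. Constants $C$ do not depend on $n$.

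### B. Problem Statement

We seek to minimize $\mathrm{MSE}(\hat A)=\mathbb E\|\hat A-A\|^2$. An estimator has *coordinate degree at most $D$* if
$$\hat A(x)=\sum_{S\subseteq\Omega,\ |S|\le D}g_{x,S,\Omega}(Z_S)$$
with square-integrable terms. The terms may depend arbitrarily on $\Omega$ and on $f$.

### C. Factors and Probes

A *factor* describes partial knowledge of the features. There are two kinds.

- The *sites* of a **node factor** are the nodes, with features $\bar\xi_v=\xi_v$. The factor assigns to each type a sub-$\sigma$-field on $[0,1]$.
- The sites of a **pair factor** are the pairs, with features $\bar\xi_{uv}=(\xi_u,\xi_v,\xi_{uv})$. The factor assigns to each type a sub-$\sigma$-field on $[0,1]^3$ for which the first two coordinates are measurable.

We write $\mathcal G$ for the factor, and also for the $\sigma$-field obtained by viewing every site's feature through the $\sigma$-field of its type. Given $\mathcal G$, the variables $\xi$ remain independent. Put
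$$\operatorname{err}(\mathcal G)=\mathbb E\big(A(x)-\mathbb E[A(x)\mid\mathcal G]\big)^2 .$$

A *probe* is a set of entries $H=T\cup\{x\}$ in which some sites of $x$ are *exposed*. A factor *passes* the probe if, given $\mathcal G$, the vector $Z_H$ is independent of the features of the exposed sites. We use four kinds of probe.

1. An **$r$-probe** has $T=\emptyset$ and exposes $r$ nodes of $x$.
2. An *overlap* consists of two entries with a common pair. An *overlap tree* is grown from a root node by adding overlaps that each contain exactly one existing node. In an **overlap probe**, $T$ is an overlap tree that meets $x$ only in its root. The other two nodes of $x$ are exposed.
3. A *sphere* is a set of entries that, viewed as triangles, triangulates the 2-sphere. A *sphere tree* is grown from a root pair by adding spheres. Each added sphere has the root or an edge of an earlier sphere as one of its edges, and all its other nodes are new. In a **sphere probe**, $T$ is a sphere tree rooted at a pair of $x$ and avoiding the third node of $x$. The other two pairs of $x$ are exposed.
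4. The **full probe** has $T=\emptyset$ and exposes all three pairs of $x$.

A tree with $2m$ entries, and its probe, have *size* $m$. Size zero is allowed, and the root always counts as a site of the tree. A sphere with $v$ nodes has $2v-4$ entries, so a sphere tree of size $m$ has $m+2$ nodes.

**Lemma 1.** *The sizes of sphere trees form the set $\mathcal M=\{0,4,6,7,8,\dots\}$. Each positive size is attained by a single sphere.*

*Proof.* In a sphere, the link of a node is a cycle alternating between the other two modes. Hence every mode has at least two nodes. With seven nodes, the modes would have sizes $2,2,3$, and each node of the largest mode would lie in four entries. This gives 12 entries instead of 10.

Bipyramids over even cycles give every even number of nodes from six on. Replacing a face by the other seven faces of an octahedron adds three nodes. Finally, $\mathcal M$ is closed under addition. ∎

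Let $\gamma_m=\frac{3m+1}{2m+1}=\frac32-\frac1{4m+2}$. The set $\Gamma$ of *breakpoints* is, in the two models,
$$\Gamma_E=\{0,\tfrac32,\tfrac52\}\cup\{\gamma_m:m\ge0\}\cup\{1+\gamma_m:m\in\mathcal M\},\qquad \Gamma_L=\{0,1,\tfrac32,\dots,\tfrac\tau2\}.$$
For $\gamma\notin\Gamma$, the following table specifies a kind of factor and the *available* probes.

| Model | Range | Factor | Available probes |
|---|---|---|---|
| E, L | $0<\gamma<1$ | node | none |
| L | $\gamma>1$ | node | $r$-probes with $r=\min(\lfloor2\gamma\rfloor,\tau)$ |
| E | $1<\gamma<\frac32$ | node | overlap probes of size $m$ with $\gamma_m<\gamma$ |
| E | $\frac32<\gamma<2$ | node | the 3-probe |
| E | $2<\gamma<\frac52$ | pair | sphere probes of size $m$ with $1+\gamma_m<\gamma$ |
| E | $\gamma>\frac52$ | pair | the full probe |

Define
$$R(\gamma)=\sup\{\operatorname{err}(\mathcal G):\ \mathcal G\text{ is of the specified kind and passes all available probes}\}.\tag{1}$$

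The function $R$ is constant between consecutive breakpoints and vanishes beyond the last one. It is nonincreasing, because the conditions become stronger with $\gamma$ and every pair factor contains every node factor.

## III. Algorithm

### A. General Form

The algorithm partitions the sites of each type into *cells* and refines the partitions in rounds. Round $t$ has resolution $k_t$, where
$$k_1=t^*,\qquad k_{t+1}=\lceil\exp\exp\exp\exp k_t\rceil .$$
The number of rounds $t^*$ is the largest integer for which $k_{t^*+1}\le\log n$. Thus $t^*\to\infty$, and $k_t\to\infty$ for each fixed $t$.

Using extra randomness, write $\Omega$ as the union of $\lceil\log^2n\rceil$ independent Bernoulli($q$) *masks*, with $q=p\,n^{-o(1)}$. This is done by drawing the memberships of each $x\in\Omega$ conditionally on there being at least one. Each round uses a bounded number of fresh masks, shared by all its comparisons.

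> **Algorithm 1.** Input: the model (E or L), $\gamma$, $\Omega$ and $Z_\Omega$.
> 1. Start with one cell for each type of site.
> 2. For $t=1,\dots,t^*$, run the comparisons of Section III-B at resolution $k=k_t$. Split the cells according to all the resulting labels.
> 3. Let $Z'$ be $Z$ truncated to $[-\log n,\log n]$, and let $M$ be a fresh mask. Output the Euclidean projection $\hat A$ of $MZ'/q$ onto $\mathcal K$.

When sites are nodes, $\mathcal K$ consists of the tensors bounded by $\log n$ that are constant on products of cells. When sites are pairs, it consists of the tensors
$$B(i,j,l)=\sum_{Q}\mathbf 1_Q(j,l)\,B_{i,Q}(j,l),\qquad\|B_{i,Q}\|_*\le\log n,$$
where $Q$ runs over the cells of type $(2,3)$. Both sets are convex.

### B. Comparisons

Fix an enumeration of the *tests* $\psi(z)=\mathbf 1\{z\le a\}$, $a\in\mathbb Q$.

A comparison uses a finite set $H$ of entries with one *row node*, some *column nodes*, and possibly some nodes *pinned* to given indices. A *decoration* assigns one of the first $k$ tests, $\psi_y$, to each $y\in H$. It also assigns current cells $Q_s$ to some sites $s$ of $H$. A map $\varphi:V(H)\to[n]$ that respects the pins has weight
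$$w(\varphi)=\prod_{y\in H}\psi_y(Z(\varphi y))\prod_s\mathbf 1\{\varphi s\in Q_s\}.$$
Maps preserve modes and need not be injective.

Average $w$ with the row and column indices held fixed. This gives an $n\times N$ matrix $W$ with entries in $[0,1]$. Multiplying $w(\varphi)$ by $\prod_yM_y(\varphi y)/q$ before averaging, with a separate mask for each $y$, gives a computable unbiased estimate $Y$ of $W$.

From independent copies, form $Y_1Y_2^*\cdots Y_{2L-1}Y_{2L}^*$, where $L$ is a large constant depending on $\gamma$ and $\tau$. Take its top $k$ unit left singular vectors, truncate their values to $[-k,k]$, and round to multiples of $1/k$. The $k$ resulting values form the *label* of a row.

The following comparisons are run with every decoration and every permitted choice of row node.

- **(a)** For an available $r$-probe or overlap probe, one exposed node is the row and the others are columns. Labels are attached to nodes.
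- **(b)** For an available sphere probe, the two root nodes are the row and column. The third node of $x$ is pinned to each $i\in[n]$ in turn, and the label of row $j$ is attached to the pair $(i,j)$.
- **(c)** If $m$ is the largest size of an available sphere probe, take each sphere tree of size between $1$ and $2m$, with any two nodes as row and column. The label of a node is attached to all pairs containing it.
- **(d)** When the full probe is available, take each type of overlap, with its two common nodes as row and column. Pin the other two nodes to each $i\in[n]$ and $i'\le k$. The labels of row $j$ are attached to $(i,j)$.

Each site receives at most $k_t^C$ labels in round $t$. By induction, there are at most $\exp(k_t^C)$ cells after that round.

*Intuition behind the algorithm.* Below $\gamma=\frac32$, a fraction about $(n^3p^2)^m$ of the nodes root an observed overlap tree of size $m$. Such a tree can give a noisy hint about its root. The entries through these roots form a matrix with $n^3p\,(n^3p^2)^m$ observations. This exceeds $n$ exactly when $\gamma>\gamma_m$.

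Similarly, a fraction about $(np^2)^m$ of the pairs root a sphere tree of size $m$. Each slice has $n^2p\,(np^2)^m$ observations at such pairs, which exceeds $n$ exactly when $\gamma>1+\gamma_m$. Comparison (c) learns the node features needed to interpret these hints.

### C. Computational Complexity

Every $H$ has bounded size, so the algorithm takes $n^{C(\gamma,\tau)}$ arithmetic operations. As usual, we treat singular vectors and convex projections as computed exactly.

## IV. Main Results

### A. Theorem Statement

**Theorem 1.** *Consider Model E or Model L, and fix $\gamma\in(0,\tau)\setminus\Gamma$. There is $c=c(\gamma,\tau)>0$ such that the following hold for every fixed square-integrable $f$.*

*(a) Algorithm 1 satisfies $\limsup_{n\to\infty}\mathrm{MSE}(\hat A)\le R(\gamma)$.*

*(b) Every sequence of estimators of coordinate degree at most $n^c$ satisfies $\liminf_{n\to\infty}\mathrm{MSE}(\hat A)\ge R(\gamma)$.*

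Define the *sample exponent* of $f$ by
$$\gamma^*(f)=\inf\{\gamma\notin\Gamma:R(\gamma)=0\}.$$
Away from breakpoints, Algorithm 1 is consistent for $\gamma>\gamma^*$, and no estimator covered by (b) is consistent for $\gamma<\gamma^*$. Since $\Gamma$ is closed and $R$ is locally constant off $\Gamma$, we have $\gamma^*\in\Gamma$.

Adding independent Gaussian noise to $Z$ does not change $R$. Indeed, the conditional laws of $Z_H$ with and without that noise determine each other. Every example below therefore has a noisy version with the same exponent.

### B. Implications

#### 1) Exchangeable three-way arrays

**Corollary 1.** *In Model E, the set of values of $\gamma^*(f)$ is exactly $\Gamma_E$.*

*Proof.* We construct an array for each value. A constant array has exponent $0$. With independent fair signs $\epsilon$ on sites, $Z=\epsilon_u$ has exponent $1$ and $Z=\epsilon_{uv}$ has exponent $2$.

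Let $\chi(x)$ be the product of the signs of the three sites of $x$. In an overlap or sphere probe, flip the signs of all sites of $T$ of two types, one of which is the type of the root. This preserves $\chi$ on $T$ and flips $\chi(x)$. Hence for $Z=\chi$, the smallest factor of the relevant kind passes all these probes. Node signs thus give exponent $\frac32$, and pair signs give $\frac52$.

In the remaining examples, each entry also shows a finitely valued *display* $d(x)$. Encode its possible values as distinct numbers in $(0,\frac12)$, and put $Z=\chi+\zeta d$ with a fresh fair sign $\zeta$. Then $A=\chi$, and observing $Z$ is equivalent to observing $(\chi,d,\zeta)$.

Suppose that, for some probe $T\cup\{x\}$, a bounded function of $Z_T$ has conditional mean $\epsilon_{\rm root}$ given all site features. Multiply that function by $\chi(x)$. For any factor passing the probe, the product of the two exposed signs must then be $\mathcal G$-measurable. If the factor also passes the probes of size zero, exposing the root shows that $\chi$ is $\mathcal G$-measurable. So $R=0$ once such a probe is available.

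*Exponent $\gamma_m$, for $m\ge1$.* Give each node $u$ of mode 1 independent fair signs $b_1,\dots,b_m$, and put $\epsilon_u=b_1\cdots b_m$. Give each pair of type $(1,2)$ a uniform $(l,\omega)\in[m]\times\{\pm1\}$. Each entry draws a fair $o\in\{0,1\}$ and displays $(l,o,\omega b_l^{\,o})$.

Take $m$ overlaps at $u$ whose common pairs have type $(1,2)$. They reveal all of $b_1,\dots,b_m$ on an observable event of positive probability, and this event is independent of the node features. Hence $\gamma^*\le\gamma_m$.

In a probe of smaller size, the displays reveal at most $m-1$ of the signs $b_l$, all on nodes of $T$. The signs $\epsilon$ therefore remain independent and fair. The flipping argument shows that the trivial factor passes, so $\gamma^*=\gamma_m$.

*Exponent $1+\gamma_m$, for $m\in\mathcal M\setminus\{0\}$.* Take a sphere $\Sigma$ with $2m$ faces. Cut it along an edge $e$ of type $(2,3)$, producing two edges $e',e''$. Give every pair of the array independent fair signs $b_g$, one for each edge $g$ of the cut sphere of the same type. On pairs of type $(2,3)$ put $\epsilon=b_{e'}b_{e''}$. On other pairs let $\epsilon$ be a further independent sign.

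Each entry chooses a uniform face of the cut sphere. It displays that face and the product of the three signs $b_g$ of the face's edges, read from its own three pairs.

Take $T=\Sigma$, rooted at $e$. With positive probability every entry displays its own face, and the product of the displayed signs is then $\epsilon_{\rm root}$. Hence $\gamma^*\le1+\gamma_m$.

Now let $T$ be smaller, and condition on the displayed faces. The entry $x$ uses two signs of the root, $\epsilon$ and one $b_g$. The following flips, applied to the pairs of $T$, preserve $Z_T$.

- Flip all signs $b$ on two types, including that of the root. This changes $b_g$ and no $\epsilon$.
- Flip $\epsilon$ on types $(1,2)$ and $(1,3)$.
- Some face is not displayed on $T$. Take a simple dual path from it that leaves the cut sphere through $e'$. Flip the signs $b$ of the crossed edges, which changes $\epsilon$ on type $(2,3)$. Also flip $\epsilon$ on type $(1,2)$.

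So the two root signs are jointly uniform given $Z_T$. The smallest pair factor passes the probe, and $\gamma^*=1+\gamma_m$. ∎

#### 2) The latent variable model in every order

**Corollary 2.** *In Model L, the set of values of $\gamma^*(f)$ is exactly $\Gamma_L$. More precisely, let $Z$ be $\prod_aU_a$ plus independent Gaussian noise, where $U_a$ is a bounded, not almost surely constant function of the mode-$a$ feature. If exactly $r_0$ of the $U_a$ have laws symmetric about zero, then $\gamma^*=\max(1,r_0/2)$.*

*Proof.* A constant array has exponent $0$, so it suffices to prove the second statement. We may drop the noise. Since $A$ is not constant, $\gamma^*\ge1$.

If $r<r_0$, the factor generated by the $|U_a|$ passes the $r$-probes, because some unexposed sign is fair. Its error is $\mathbb EA^2>0$.

Suppose now that $\mathcal G$ passes the $r$-probes, with $r\ge\max(2,r_0)$. Exposing one mode and taking the mean of $|Z|$ shows that each $|U_a|$ is $\mathcal G$-measurable. Thus $g_a=\mathbb E[U_a\mid\mathcal G]$ is nonzero for every asymmetric mode.

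For $|I|\le r$, the conditional mean of $Z\prod_{a\notin I}g_a$ given the features in $I$ is $\mathcal G$-measurable. It equals $\prod_{a\in I}U_a\prod_{a\notin I}\mathbb Eg_a^2$. Taking $I$ to be the symmetric modes shows that their $g_a$ are nonzero too. Taking $I=\{a\}$ then shows that each $U_a$ is $\mathcal G$-measurable. ∎

## V. Discussion

Theorem 1 identifies exponents and limiting errors. It gives no rate of convergence, and the resolution schedule is chosen for the proof rather than for practice. We also do not show that Algorithm 1 itself has low coordinate degree.

Part (b) has the usual limitation of low-degree bounds: Gaussian elimination can beat it on noiseless parities. For $\gamma<1$, and in Model E for $\frac32<\gamma<2$, its proof applies to all estimators.

The behavior at the breakpoints remains open, as do unequal side lengths and the classification for general exchangeable arrays of order four or more.

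## Appendix A. Proof of Theorem 1(a)

### A. Outline of the Proof

We first show that the labels of a comparison approximately determine every vector $W\beta$ with $|\beta|\le1$. We then define the factor that the algorithm learns and show that it passes all available probes. Finally, we show that the output has asymptotic error at most that of this factor.

### B. Accuracy of a Comparison

In this subsection we condition on the array and on all earlier rounds. Only the fresh masks are random.

**Lemma 2.** *Let $Y,Y'$ be independent estimates in one of the comparisons. Put $X=YY'^*$ and $G=WW^*$. There is $\delta=\delta(\gamma,\tau)>0$ such that, for large $n$ and every vector $g$,*
$$\mathbb E\|(X-G)g\|^2\le n^{-\delta}\|g\|^2.\tag{2}$$

*Proof.* For $H'\subseteq H$, let $v(H')$ count the unpinned nodes of $H'$. Put
$$\sigma(H)=\max_{\emptyset\ne H'\subseteq H}q^{-|H'|}n^{-v(H')}.$$
For any function $F$ of the map $\varphi$,
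$$\operatorname{Var}\Big(\operatorname{avg}_\varphi F(\varphi)\prod_{y\in H}\frac{M_y(\varphi y)}q\Big)\le C\sigma(H)\operatorname{avg}_\varphi F(\varphi)^2.\tag{3}$$
Indeed, if $\varphi,\varphi'$ agree exactly on the entries of $H'$, their mask products have covariance $q^{-|H'|}-1$. For given $\varphi$, at most a fraction $n^{-v(H')}$ of the maps $\varphi'$ do so. Now use $2|F(\varphi)F(\varphi')|\le F(\varphi)^2+F(\varphi')^2$.

Write $E=Y-W$, $E'=Y'-W$ and $\sigma=\sigma(H)$. By (3), $\mathbb E\langle g',Eg\rangle^2\le C\sigma$ for unit vectors $g,g'$. Expand $X-G=EW^*+WE'^*+EE'^*$ and sum over orthonormal bases. This gives
$$\mathbb E\|(X-G)g\|^2\le C(n\sigma+nN\sigma^2)\|g\|^2 .$$
Since $N\ge n$, it suffices that $\sigma\sqrt{nN}$ be polynomially small. We check this in all cases except overlap probes, suppressing factors $n^{o(1)}$.

*For $r$-probes,* $\sigma=n^{-\gamma}$ and $\sqrt{nN}=n^{r/2}$, while $\gamma>r/2$.

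*In comparison (d),* $\sigma=(nq)^{-2}=n^{4-2\gamma}$ and $N=n$, while $\gamma>\frac52$.

*In comparisons (b) and (c),* again $N=n$. Put $\eta=5-2\gamma$. A nonempty subset of a sphere tree that spans $v$ nodes has at most $2v-4$ entries. For one sphere this follows from planarity, and it persists under gluing along at most two nodes. In a tree of size $m$, every nonempty subset $T'$ therefore satisfies
$$n^{v}q^{|T'|}\ge n^2(nq^2)^{v-2}\ge n^{2-m\eta}.$$
Hence $1/\sigma\ge qn^{2-m\eta}=n^{\gamma-1-m\eta}$ in (b), and $1/\sigma\ge n^{2-2m\eta}$ in (c). Availability means $m\eta<\gamma-2$, and $\gamma-2<\frac12$. So both exponents exceed one.

*For overlap probes* of size $m\ge1$, put $\eta=3-2\gamma$. (Size zero is a 2-probe.) Every nonempty $T'\subseteq T$ spans at least $1+\frac32|T'|$ nodes, so $\sigma(T)\le n^{m\eta-1}$.

Let $\hat h(l)$ be the masked average weight of $T$ with its root at $l$. By (3), $\mathbb E\|\hat h\|^2\le1+Cn\sigma(T)$, and each entry of $\mathbb E[Y\mid\hat h]$ has variance at most $C\sigma(T)$. Given $\hat h$, the mask of $x$ gives $\langle g',Yg\rangle$ variance at most $\|\hat h\|^2/(qn^3)$ for unit vectors. Therefore $\mathbb E\|Eg\|^2$ and $\mathbb E\|E^*g\|^2$ are at most $\nu\|g\|^2$, where
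$$\nu=C\sigma(T)+C\,\frac{1+n\sigma(T)}{qn^2}.$$
Availability means $m\eta<\gamma-1$, so $\nu$ is polynomially small. The same expansion of $X-G$ gives (2). ∎

**Lemma 3.** *For $k\le\log n$, the labels of a comparison satisfy*
$$\mathbb E\sup_{|\beta|\le1}\ \inf_\theta\|W\beta-\theta(\mathrm{label})\|^2\le C/k .$$

*Proof.* Let $X_1,\dots,X_L$ be independent copies of $X$. Expand $X_1\cdots X_L-G^L$ using $X_j=G+(X_j-G)$.

The operators $X$ and $X^*$ have the same law. So by (2), multiplying on either side by an independent factor $X_j-G$ multiplies the mean squared Hilbert–Schmidt norm by at most $n^{-\delta}$. Also $\operatorname{tr}G\le1$. Build each term outward from a factor $G$ if it has one. Otherwise start from the identity, whose squared norm is $n$. For $L\ge1+1/\delta$, this gives
$$\mathbb E\|X_1\cdots X_L-G^L\|_{HS}^2\le Cn^{-\delta}.$$

Outside an event of probability $O(1/k)$, this difference has norm at most $k^{-L}$. Let $\Pi$ project onto the chosen singular vectors. The $(k+1)$st eigenvalue of $G$ is at most $1/k$, so $\|(I-\Pi)G^L\|_{op}\le3k^{-L}$. For a unit $g$ with $\Pi g=0$, Jensen's inequality gives
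$$\langle g,Gg\rangle^L\le\langle g,G^Lg\rangle\le3k^{-L}.$$
Hence $\|(I-\Pi)W\|_{op}^2\le3/k$.

Truncation affects at most a fraction $1/k$ of the rows. On the other rows, rounding changes $\Pi W\beta$ by at most $k^{-1/2}$. Since $|W\beta|\le1$, clipping the rounded vector to $[-1,1]$ gives the required $\theta$. On the exceptional event, take $\theta=0$. ∎

### C. The Learned Factor

For random arrays, write $F\approx F'$ if $\mathbb E\|F-F'\|^2\to0$. Let $\lambda_t=\log k_{t+1}$. For fixed $t$ and large $n$, this exceeds the number of cells after round $t$. Moreover, $\lambda_t^Ck_{t+1}^{-1/4}\to0$.

Call a bounded measurable function $g$ of the features of one type of site *learned* if, for some fixed $t$, the array $(g(\bar\xi_s))_s$ is $\approx$ a function of the following data.

- When sites are nodes: the cell of $s$ after round $t$.
- When sites are pairs: that cell and the colors of the two nodes of $s$, under some coloring with at most $\lambda_t$ colors per mode.

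The approximating function and the coloring may depend on all the randomness. The algorithm need not know them.

Approximants can be clipped to the bound of $g$. After increasing $t$, finitely many learned functions can share one coloring. The learned functions of each type therefore form an algebra containing the constants. In the pair case they include the bounded functions of either node feature, as one sees by coloring with rounded values.

These algebras generate a factor $\mathcal G$. By the monotone class theorem, each is dense in the $L^2$ space of its $\sigma$-field.

We use two further observations.

*Averaging.* Let $\Phi$ be a bounded function of the variables of a finite set $H$ of entries, and let $s$ be a site of $H$. The average of $\Phi$ over all maps with $\varphi s$ fixed is $\approx\mathbb E[\Phi\mid\bar\xi_s]$. Indeed, two random such maps are injective and meet only in $\varphi s$, except with probability $O(1/n)$. Their terms are then conditionally independent.

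*Tabulation.* In the pair case, suppose that
$$g(\bar\xi_{ij})\approx\theta_i\big(\text{cell of }(i,j)\text{ after round }t,\ \text{color of }j\big),$$
with at most $\exp(k_t^C)$ colors. Then $g$ is learned. To see this, clip each $\theta_i$, round it to multiples of $1/k_t$, and color $i$ by the resulting table. There are at most $\exp\exp(k_t^{C})\le\lambda_t$ tables.

**Lemma 4.** *The factor $\mathcal G$ passes every available probe.*

*Proof.* Fix a probe $H=T\cup\{x\}$. Choose tests $\psi_y$, learned functions $g_s$ on the unexposed sites, and measurable functions $\beta_s$ on the exposed sites, all bounded by one. We show that
$$\mathbb E\Big[\prod_{y\in H}\psi_y(Z(y))\prod_{s\text{ unexposed}}g_s(\bar\xi_s)\prod_{s\text{ exposed}}\beta_s(\bar\xi_s)\Big]\tag{4}$$
is unchanged when any one $\beta_{s_0}$ is replaced by $\bar\beta_{s_0}=\mathbb E[\beta_{s_0}\mid\mathcal G]$.

This suffices. By density, the identity extends to all bounded $g_s$ measurable for the factor, and such functions on exposed sites can be absorbed into the $\beta_s$. Sites outside $H$ give no further information about its variables. Making the replacements in turn yields $\mathbb E[\prod\beta_s\mid Z_H,\mathcal G]=\prod\bar\beta_s$, which is the required independence.

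Let $\Phi$ be the product in (4) without $\beta_{s_0}$. In Cases 1 and 2, we prove the identity by showing that $g=\mathbb E[\Phi\mid\bar\xi_{s_0}]$ is learned.

**Case 1: node probes.** Apply averaging, and replace each $g_s$ by a bounded function of the cells of a fixed round $t$. Then $g$ is $\approx$ a combination, with bounded coefficients, of at most $\lambda_t^C$ vectors $W\beta$ from comparison (a) in round $t+1$. By Lemma 3, this combination has root mean square distance $O(\lambda_t^Ck_{t+1}^{-1/2})$ from a function of the new cells. So $g$ is learned.

**Case 2: sphere probes.** Write $x=(i,j,l)$, with root $(j,l)$ and $s_0=(i,j)$. Averaging and approximation of the $g_s$ give
$$g(\bar\xi_{ij})\approx\operatorname{avg}_l\ \psi_x(Z(i,j,l))\,\beta(\bar\xi_{il})\,h(j,l),\qquad h(j,l)=\operatorname{avg}_\varphi\ \Theta(\varphi)\prod_{y\in T}\psi_y(Z(\varphi y)).\tag{5}$$
Here $\varphi$ sends the root to $(j,l)$. The function $\Theta$ satisfies $|\Theta|\le1$ and depends only on the round-$t$ cells of the pairs of $T$ and on the colors of its nodes.

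*Step 1: removing the colors of non-root nodes.* We treat these nodes in reverse order of their creation in $T$, using one round for each. Let $v$ be the current node, created with the sphere $\Sigma$, and let $\Lambda$ be the nodes of its link cycle in $\Sigma$.

Let $B$ consist of the faces of $\Sigma$ at $v$ and all spheres descending from edges of $\Sigma$ at $v$. Write $V(B)=\{v\}\sqcup\Lambda\sqcup J$. No entry outside $B$ contains a node of $\{v\}\cup J$, and the colors of $J$ have already been removed.

Glue two copies of $B$ along $\Lambda$. The result is a sphere tree, built on the bipyramid over $\Lambda$, of size $|\Lambda|+2|J|$. If $T$ has size $m$, then $|\Lambda|+|J|+1\le m+2$. Since $|\Lambda|\ge4$, the doubled tree has size at most $2m$. It therefore occurs in comparison (c), with the two copies of $v$ as row and column.

For a color $o$, let $\pi_o$ be the average of the indicator $\mathbf 1_o$ over classes of nodes that receive identical labels from (c) in round $t+1$. Write $\Theta=\sum_o\mathbf 1_o(\varphi v)\Theta_o$, and replace each $\mathbf 1_o$ by $\pi_o$. The $\pi_o$ are nonnegative and sum to one, so the bound $|\Theta|\le1$ is preserved. They are also determined by the new cell of any pair containing the node.

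To bound the change in $h$, expand over the at most $\lambda_t^C$ values of the arguments of $\Theta$. Each term has the form
$$\operatorname{avg}_\varphi\ \alpha(\varphi v)\,F(\varphi v,\varphi\Lambda)\,F'(\varphi),\qquad\alpha=\mathbf 1_o-\pi_o .$$
Here $F$ is a decorated weight of $B$, averaged over $J$. The factor $F'$ is bounded by one and does not involve $v$ or $J$.

The term has norm at most $\|F^*\alpha\|$. Now $\|F^*\alpha\|^2=\langle\alpha,W\alpha\rangle$, where $W=FF^*$ is a matrix of comparison (c). Since $\alpha$ is orthogonal to all functions of the labels, Lemma 3 gives
$$\mathbb E\langle\alpha,W\alpha\rangle\le Ck_{t+1}^{-1/2}.$$
The total change in $h$ has root mean square $O(\lambda_t^Ck_{t+1}^{-1/4})\to0$.

*Step 2: using the slices.* After boundedly many rounds, (5) holds for some $t$ with $\Theta$ depending only on cells and on the two root colors. Expand once more. The right side becomes a combination, with bounded coefficients, of at most $\lambda_t^C$ terms
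$$\mathbf 1_o(j)\,\big[W_i\big(\mathbf 1_{o'}\,\beta(\bar\xi_{i\,\cdot})\big)\big](j),$$
where $W_i$ is a matrix of comparison (b) in round $t+1$. Lemma 3, averaged over $i$, and tabulation show that $g$ is learned.

**Case 3: the full probe.** Index the pairs of $x$ by their types. By symmetry, take $s_0=12$. Put $\alpha=\beta_{12}-\bar\beta_{12}$ and
$$h=\mathbb E[\psi(Z(x))\,\alpha\beta_{13}\mid\bar\xi_{23}],\qquad g=\mathbb E[\psi(Z(x))\,h\beta_{13}\mid\bar\xi_{12}].$$
Estimate $h$ by averaging over the first $k=k_1$ slices, which costs variance $O(1/k)$. Together with averaging, this gives
$$g(\bar\xi_{ij})\approx\frac1k\sum_{i'\le k}\alpha(\bar\xi_{i'j})\,\big[W_{i,i'}\big(\beta_{13}(\bar\xi_{i\,\cdot})\,\beta_{13}(\bar\xi_{i'\cdot})\big)\big](j),$$
with $W_{i,i'}$ from comparison (d).

Color $j$ by the values $\alpha(\bar\xi_{i'j})$, $i'\le k$, rounded to multiples of $1/k$. Lemma 3 and tabulation show that $g$ is learned. Therefore $\mathbb Eh^2=\mathbb E[g\alpha]=0$. Multiplying $h=0$ by $\beta_{23}$ and integrating gives the required identity. ∎

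### D. The Final Regression

Let $A'$ be the integral of $Z'$ over the entry variable. Since $f$ is square-integrable, $A'\approx A$. Put $U=MZ'/q-A'$. The minimizing property of $\hat A$ gives
$$\|\hat A-A'\|^2\le\operatorname{dist}(A',\mathcal K)^2+4\sup_{B\in\mathcal K}|\langle B,U\rangle|.\tag{6}$$

*The second term.* Write
$$U=(MZ'/q-Z')+(Z'-A')\mathbf 1_{\Omega^c}+(Z'-A')\mathbf 1_\Omega .$$
The first summand has independent centered entries given the array and the earlier masks. So does the second, given the node and pair features, the masks and $Z_\Omega$. In both cases the cells are fixed by the conditioning. The third summand has mean squared norm at most $4p\log^2n$.

In the node case, the inner product of $U$ with the indicator of a product cell thus has mean absolute value $O\big(\log n\,[(qn^\tau)^{-1/2}+\sqrt p]\big)$.

In the pair case,
$$\sup_{B\in\mathcal K}|\langle B,U\rangle|\le\log n\ \operatorname{avg}_i\sum_Q\|\mathbf 1_Q\,U(i,\cdot,\cdot)\|_{op},$$
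where the product is entrywise. We use the matrix Bernstein inequality [22, Thm. 6.1.1]. In our normalization, an $n\times n$ matrix with independent centered entries, bounded by $b$ and with variances at most $v$, has expected operator norm
$$O\big(\sqrt{v\log n/n}+b\log n/n\big).$$
It applies to the first two summands with $b=2\log n/q$ and $v=\log^2n/q$. The third is bounded through its Hilbert–Schmidt norm. Here $nq$ is polynomially large, because $\gamma>2$.

There are only polylogarithmically many cells. So in both cases the last term of (6) has expectation tending to zero.

*The first term.* Fix $\varepsilon>0$. Approximate $\mathbb E[A\mid\mathcal G]$ within $\varepsilon$ in $L^2$ by a finite sum of products of learned functions.

In the node case, replace every learned function by its approximant. For large $n$ this gives a member of $\mathcal K$.

In the pair case, replace only the functions of type $(2,3)$. On each slice $i$ and cell $Q$, the result is a sum of $O(\lambda_t)$ bounded rank-one matrices, one for each product and each color of $j$. Since $\lambda_t\le\log\log n$, it lies in $\mathcal K$ for large $n$.

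Letting $\varepsilon\to0$ in (6) gives $\limsup\mathrm{MSE}(\hat A)\le\operatorname{err}(\mathcal G)$. By Lemma 4 and (1), this is at most $R(\gamma)$. ∎

## Appendix B. Proof of Theorem 1(b)

### A. Reduction to a Counting Problem

There is nothing to prove beyond the last breakpoint. Otherwise let $\gamma^+$ be the least breakpoint above $\gamma$. Fix an entry $x_0$ and a factor $\mathcal G$ that passes all available probes.

Call a finite set $S\ni x_0$ *informative* if $Z(x_0)$ and $Z_{S\setminus\{x_0\}}$ are dependent given $\mathcal G$. Call it a *witness* if $|S|\ge2$ and
$$|V(S)|-\tau\le(\tau-\gamma^+)(|S|-1).\tag{7}$$

**Lemma 5.** *Every informative set contains a witness.*

We first deduce the theorem, with $c=(\gamma^+-\gamma)/(2\tau)$.

List the $j$ entries of a witness other than $x_0$. Each coordinate of each entry either repeats an earlier one or is new. By (7), there are at most $(j+1)^{\tau j}n^{(\tau-\gamma^+)j}$ such witnesses. The probability that $x_0\in\Omega$, or that $\Omega\cup\{x_0\}$ contains a witness with $j\le n^c$, is therefore at most
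$$p+\sum_{1\le j\le n^c}\big((j+1)^\tau n^{\gamma-\gamma^+}\big)^j=o(1).$$

Fix any other $\Omega$, and put $\bar A=\mathbb E[A(x_0)\mid\mathcal G]$. For every $S\subseteq\Omega$ with $|S|\le n^c$, Lemma 5 gives
$$\mathbb E[A(x_0)\mid\mathcal G,Z_S]=\mathbb E[Z(x_0)\mid\mathcal G,Z_S]=\bar A .$$
Thus $A(x_0)-\bar A$ is orthogonal to $\bar A$ and to every term of $\hat A(x_0)$. It follows that $\mathrm{MSE}(\hat A)\ge(1-o(1))\operatorname{err}(\mathcal G)$. Taking the supremum over $\mathcal G$ proves (b).

To prove Lemma 5, take $S$ to be inclusion-minimal among informative sets. Then $S$ is connected through shared sites, because sets of entries with no common site are independent given $\mathcal G$.

Call a probe $T\cup\{x\}\subseteq S$ *detached* if every variable $\xi$ that it shares with the rest of $S$ is exposed or $\mathcal G$-measurable. We claim that
$$S\text{ contains no detached available probe with }x_0\notin T.\tag{8}$$

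Since $\mathcal G$ passes such a probe, $Z_{T\cup\{x\}}$ would be independent of the remaining values given $\mathcal G$. If $x\ne x_0$, deleting the probe contradicts minimality. If $x=x_0$ and $T$ is empty, then $S$ is not informative. If $x=x_0$ and $T$ is nonempty, a probe of size zero that exposes the root shows that $Z(x_0)$ is also independent of $Z_T$. Again $S$ is not informative.

### B. Proof of Lemma 5 for Node Factors

*The range $\gamma<1$.* Some entry of $S$ shares a node with $x_0$, and these two entries form a witness.

*Model L with $\gamma>1$.* Here $\gamma^+=(r+1)/2$. By (8), every entry of $S$ shares at least $r+1$ of its nodes with other entries. Hence $|V(S)|\le(\tau-\gamma^+)|S|$, which implies (7).

*Model E with $1<\gamma<2$.* If another entry shares a pair with $x_0$, these two form a witness. For $\gamma>\frac32$, this must happen by (8).

It remains to treat $\gamma^+=\gamma_m$, $m\ge1$, when $x_0$ shares no pair. Call an entry *single* if it shares no pair with another entry of $S$, and let $n_1\ge1$ count the single entries. Delete them while keeping all nodes, and call the resulting connected components *pieces*. A piece may be an isolated node.

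Put $\kappa=2\,\#\text{nodes}-3\,\#\text{entries}$. Build a piece $B$ from any one of its nodes by adding, one at a time, maximal pair-connected clusters that touch the existing nodes. A cluster of $j\ge2$ entries adds at most $j+1$ nodes, so it changes $\kappa$ by at most $2-j$. Hence $\kappa(B)\le2$. Equality forces $B$ to be an overlap tree rooted at the starting node.

Let $d_B\ge1$ count the incidences between nodes of $B$ and single entries. Then $\sum_Bd_B=3n_1$, and
$$\kappa(S)=\sum_B\big(\kappa(B)-d_B\big).$$
A summand is positive only if $B$ is an overlap tree with $d_B=1$, in which case it equals one. Such a piece and its single entry form a detached probe, so $|B|\ge2m$ by (8). If there are $\ell$ such pieces, then
$$\kappa(S)\le\ell,\qquad|S|\ge2m\ell+n_1 .$$

Connectivity also limits the number of pieces to $2n_1+1$, so $\kappa(S)\le n_1+2$. Combining the two bounds gives
$$(2m+1)(\kappa(S)-3)\le2m\ell+n_1-1\le|S|-1 .$$
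Therefore
$$|V(S)|-3=\tfrac32(|S|-1)+\tfrac12(\kappa(S)-3)\le\Big(\tfrac32+\tfrac1{4m+2}\Big)(|S|-1),$$
which is (7).

### C. Proof of Lemma 5 for Pair Factors

Here $\gamma^+=1+\gamma_m$, and by Lemma 1 every sphere probe of size less than $m$ is available.

View entries as triangles and pairs as edges. For a set $K$ of entries, the degree of an edge is the number of entries of $K$ containing it. A *cycle* is a set of entries in which all degrees are even. Define:

- $\kappa(K)=2|V(K)|-|K|$;
- $b(K)$, the dimension over $\mathbb F_2$ of the space of cycles contained in $K$;
- $\ell(K)$, the number of edges of degree one;
- $\Delta(K)=\sum_e(\deg e-2)_+$.

If $K$ is connected and has $n_e$ edges, the Euler–Poincaré formula gives $|V(K)|-n_e+|K|\le1+b(K)$. Also $3|K|=2n_e-\ell(K)+\Delta(K)$. Hence
$$\kappa(K)\le2+2b(K)+\ell(K)-\Delta(K).\tag{9}$$

**Step 1: blocks.** Among the entries that lie in a cycle of $S$, consider the equivalence relation generated by lying in a common minimal nonempty cycle. Call its classes *blocks*. Every cycle is a disjoint union of minimal ones, so $b$ is additive over blocks. Each block $K$ is pair-connected and has $\ell(K)=0$. We claim that
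$$\Delta(K)\ge3\,(b(K)-1).\tag{10}$$

Start with a minimal cycle $U\subseteq K$. While $U\ne K$, choose a minimal cycle that meets both $U$ and $K\setminus U$ and whose part $P$ outside $U$ is as small as possible. Add $P$ to $U$.

The set $P$ contains no nonempty cycle. By its choice, every minimal cycle in $U\cup P$ that meets $P$ contains all of $P$. So $b$ increases by one.

The edges of odd degree in $P$ form a nonempty simple graph with even vertex degrees, so there are at least three of them. They are edges of $U$, where their degrees are already at least two. So $\Delta$ increases by at least three. This proves (10).

By (9) and (10), every block satisfies $\kappa(K)\le4$. Equality forces all edge degrees to equal two and the Euler characteristic to equal two. In that case $K$ is a sphere, since separating a pinched vertex would produce a connected closed surface of characteristic above two.

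If $x_0$ lies in a block $K$, then $|V(K)|-3\le\frac12(|K|-1)$, and $K$ is a witness. From now on, suppose it does not.

**Step 2: the trunk.** Repeatedly delete a block that shares exactly one edge with the rest of the current set. The remainder $S_0$ is pair-connected and contains $x_0$. Each block left in it shares at least two edges with the rest.

Suppose an edge lies in $a\ge1$ blocks of $S_0$ and in $a'$ entries outside all blocks. Then
$$\deg e-2=\sum_{K\ni e}(\deg_Ke-2)+2(a-1)+a' .$$
If the edge is shared, then $a+a'\ge2$ and so $2(a-1)+a'\ge a$. Summing over edges and using (10),
$$\Delta(S_0)\ge\sum_K(\Delta(K)+2)\ge\sum_K(3b(K)-1)\ge2b(S_0).$$
By (9) and by pair-connectivity, respectively,
$$\kappa(S_0)\le2+\ell(S_0),\qquad\kappa(S_0)\le|S_0|+4.\tag{11}$$

**Step 3: the branches.** Restore the deleted blocks in reverse order. Each is attached along exactly one existing edge, and so descends from a unique edge of $S_0$.

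Restoring $K$ changes $\kappa$ by $\kappa(K)$ minus twice the number of its nodes already present. This change is at most zero. It is zero only if $K$ is a sphere whose only existing nodes are those of its attaching edge. Call $K$ *regular* in that case.

Consider an edge of degree one in $S_0$, lying in the entry $x$. If all blocks descending from it are regular, they form a sphere tree $T$, possibly empty. Then $T\cup\{x\}$ is a detached probe with $x_0\notin T$, so $|T|\ge2m$ by (8).

Let $\ell'$ count the edges of this kind. Every other edge of degree one has an irregular descendant, which lowers $\kappa$ by at least one. From (11),
$$\kappa(S)\le2+\ell',\qquad\kappa(S)\le|S_0|+4,\qquad|S|\ge2m\ell'+|S_0| .$$
These inequalities imply $(2m+1)(\kappa(S)-5)\le|S|-1$. Therefore
$$|V(S)|-3=\tfrac12(|S|-1)+\tfrac12(\kappa(S)-5)\le\Big(\tfrac12+\tfrac1{4m+2}\Big)(|S|-1)=(3-\gamma^+)(|S|-1).$$
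So $S$ is a witness. This completes the proofs of Lemma 5 and Theorem 1. ∎
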